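\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\title{A Short Proof of Corrected Error Probability Bounds for\\
Binary Relay Trees with Crummy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit binary hypothesis testing on a balanced binary relay tree whose $N$
independent, identical sensors each fail with probability $q_0<1$, and whose
other nodes apply the likelihood-ratio test with equal priors. Let
$L_0\in(0,1)$ and $P_N$ be twice the total error probabilities of a sensor and
of the fusion center, given that they have data. For trees of even height, with
sensor parameters in the invariant region of Zhang, Pezeshki, Moran, Howard, and
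Chong, we give a short elementary proof that
\[
\sqrt N\left(\log_2 (L_0+q_0)^{-1}-1\right)\le \log_2 P_N^{-1}\le \sqrt N\log_2 L_0^{-1}.
\]
Bounds for odd height follow at once. Our upper bound strengthens the one in
those authors' main theorem of 2011. Their lower bound is false as printed, as
we show, and ours strengthens the replacement that they gave in 2012. Under the
same assumptions, the proof also yields $\log_2P_N^{-1}=E\sqrt N+O(1)$ for a
constant $E$ with $0<E<\log_2L_0^{-1}$.
\end{abstract}

\section{Introduction}

In \emph{decentralized detection} \cite{Tenney}, a fusion center must choose
between two hypotheses, although it sees only compressed versions of what the
sensors observe. The speed at which its error probability falls with the number
$N$ of sensors depends on the shape of the network.

For conditionally independent, identical sensors, the decay is exponential in
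the \emph{parallel architecture} \cite{Tsi} and in trees of bounded height
\cite{bounded}. It is sub-exponential in the \emph{tandem network}
\cite{tandem}, and in regular trees of fixed degree with one-bit messages
\cite{KM}.

The \emph{balanced binary relay tree} is of the last kind. Gubner, Chong, and
Scharf \cite{Gubner} proved that its error probability tends to $0$, and Zhang
\emph{et al.}\ \cite{Zhang} identified the decay exponent $\sqrt N$. In
\cite{Crummy}, Zhang \emph{et al.}\ allowed the sensors to be \emph{crummy},
that is, to stay silent with probability $q_0$. Write $L_k$ for twice the total
error probability at level $k$, write $q_k$ for the failure probability there,
and let $P_N=L_{\log N}$. (All logarithms are to base $2$.) The main result of
\cite{Crummy}, its Theorem~1, states that if the sensor parameters lie in a
certain invariant region $R$ and $\log N$ is even, then
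\begin{equation}\label{eq:2011}
\sqrt N\log L_0^{-1}-2\log\sqrt N\le\log P_N^{-1}\le\sqrt N\log L_0^{-1}+\log\sqrt N .
\end{equation}
The left inequality is false. Its derivation iterates $L_{k+2}=a_kL_k^2$ without
squaring the earlier factors $a_k$, and in Section~\ref{sec:false} we show that
it fails for all large $N$. The subsequent paper \cite{Links}, which also treats
failing relays and links, carries out the iteration correctly. Its Theorem~2
assumes in addition that $q_k\le CL_k$ for $k<\log N$, and concludes that
\begin{equation}\label{eq:2012}
\sqrt N\left(\log L_0^{-1}-\log(6C+2)\right)\le\log P_N^{-1}
\le\sqrt N\left(\log L_0^{-1}+1\right).
\end{equation}

In this paper we give a short proof of a statement, Theorem~\ref{thm:even}, that
implies the right inequality of \eqref{eq:2011} and both inequalities of
\eqref{eq:2012}. The argument in \cite{Crummy} introduces a second region $B_1$,
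proves that $B_1\subset R$, and compares the tree with a failure-free one. It
then bounds $L_{k+2}/L_k^2$ in four cases, using partial derivatives, boundary
evaluations, and an inequality from \cite{Zhang}. The only later treatment we
know, \cite{Links}, keeps the second region and the comparison. We need none of
these steps. Two observations replace them:
\begin{itemize}
\item The likelihood-ratio test picks the better of the AND and OR rules. To
bound $L_{k+2}$ from above, we may therefore pretend that the rules alternate.
\item The quantity $1-L_k$ evolves by multiplication. The factor is controlled
by the gap between the Type I and Type II error probabilities, and membership in
$R$ is exactly an upper bound on that gap.
\end{itemize}

The model, the region $R$, and the plan of advancing two levels at a time are
due to \cite{Zhang,Crummy}. The view of the test as a greedy choice between AND
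and OR appears in \cite{Submod}. The fact that alternating these rules roughly
squares a small error goes back to Moore and Shannon \cite{MS} and was used by
Valiant \cite{Valiant}. Our proofs do not depend on any cited result.

\section{Problem Formulation}

We use the model of \cite{Crummy}. The hypotheses $H_0$ and $H_1$ are equally
likely. The sensors are the $N$ leaves of a complete binary tree and form level
$0$. Given the hypothesis, they produce independent bits with Type I error
probability $\alpha_0$ and Type II error probability $\beta_0$. Independently of
everything else, each sensor fails to send its bit with probability $q_0$. We
assume throughout that
\[
0<\alpha_0+\beta_0<1,\qquad 0\le q_0<1 .
\]
Relative to \cite{Crummy}, this leaves out only sensors that never err and
sensors that never transmit.

The \emph{state} at level $k$ is $(\alpha_k,\beta_k,q_k)$. Here $q_k$ is the
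probability that a node at that level has no bit, and $\alpha_k,\beta_k$ are its
error probabilities given that it has one. A node that receives a single bit
repeats it. A node that receives two bits from level $k$ applies the
likelihood-ratio test, which is the OR rule if $\alpha_k\le\beta_k$ and the AND
rule otherwise.

If each child is silent with probability $q$, then a node that has data received
two bits with probability $p=(1-q)/(1+q)$. In that event, one error probability
changes by $x\mapsto x^2$ and the other by $x\mapsto 2x-x^2$. Accordingly, for
$x\in[0,1]$ put
\[
g_q(x)=x-px(1-x),\qquad h_q(x)=x+px(1-x).
\]
Then $q_{k+1}=q_k^2$ and
\begin{equation}\label{eq:rec}
(\alpha_{k+1},\beta_{k+1})=
\begin{cases}
\bigl(h_{q_k}(\alpha_k),\,g_{q_k}(\beta_k)\bigr), & \alpha_k\le\beta_k\quad\text{(OR)},\\[2pt]
\bigl(g_{q_k}(\alpha_k),\,h_{q_k}(\beta_k)\bigr), & \alpha_k>\beta_k\quad\text{(AND)}.
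\end{cases}
\end{equation}
The function $g_q(x)=px^2+(1-p)x$ is non-decreasing in both $x$ and $q$. Since
$1-p\le 2q$,
\begin{equation}\label{eq:crude}
g_q(x)\le x^2+2qx,\qquad x\le h_q(x)\le 2x .
\end{equation}
We wish to bound $P_N=L_{\log N}$, where $L_k=\alpha_k+\beta_k$. The two lines
of \eqref{eq:rec} are mirror images, so in each calculation that starts at level
$k$ we take $\alpha_k\le\beta_k$.

\section{The evolution of the sum and difference of the error probabilities}

For a state $(\alpha,\beta,q)$, define
\[
L=\alpha+\beta,\qquad d=|\beta-\alpha|,\qquad w=L-L^2/2 .
\]
A subscript $k$ on these quantities, or on $p$, refers to level $k$. We have
\[
\beta(1-\beta)-\alpha(1-\alpha)=(\beta-\alpha)(1-L),\qquad
\beta(1-\beta)+\alpha(1-\alpha)=w-d^2/2 .
\]
Adding and subtracting the two coordinates in \eqref{eq:rec} therefore gives
\begin{align}
1-L_{k+1}&=(1-L_k)(1+p_kd_k),\label{eq:sum}\\
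d_{k+1}&=\bigl|\,d_k-p_kw_k+p_kd_k^2/2\,\bigr| .\label{eq:diff}
\end{align}
(For $q_k=0$, a form of \eqref{eq:sum} occurs in the proof of
\cite[Prop.~5]{Zhang}.) By \eqref{eq:sum}, $L_k$ is non-increasing. It stays
positive because $g_q$ and $h_q$ vanish only at $0$. Using the opposite rule in
\eqref{eq:rec} would replace $1+p_kd_k$ by $1-p_kd_k$ in \eqref{eq:sum}. Hence
\emph{the rule that is used gives the smaller of the two possible values of
$L_{k+1}$}.

In \cite{Crummy}, the region $R$ consists of the states with
\[
\alpha\le\beta\le-\alpha+2\,\frac{\sqrt{q^2+(1-q^2)\alpha}-q}{1-q},
\]
together with their reflections in the plane $\beta=\alpha$. The right
inequality says that $(q+(1-q)L/2)^2\le q^2+(1-q^2)\alpha$, and the square on
the left equals $q^2+(1-q^2)g_q(L/2)$. Since $\min(\alpha,\beta)=(L-d)/2$ and
$g_q(L/2)=(L-pw)/2$, we obtain
\begin{equation}\label{eq:R}
R=\{\min(\alpha,\beta)\ge g_q(L/2)\}=\{d\le pw\}.
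\end{equation}
The first description makes invariance immediate.

\begin{Proposition}\label{prop:inv}
If $(\alpha_k,\beta_k,q_k)\in R$, then $(\alpha_{k+1},\beta_{k+1},q_{k+1})\in R$.
\end{Proposition}

\begin{proof}
The threshold $t_k=g_{q_k}(L_k/2)$ is non-increasing in $k$, because $q_k$ and
$L_k$ are. From any state with $\alpha_k\le\beta_k$ we get
\begin{equation}\label{eq:step}
\alpha_{k+1}\ge\alpha_k,\qquad \beta_{k+1}=g_{q_k}(\beta_k)\ge t_k\ge t_{k+1}.
\end{equation}
In $R$ we have $\alpha_k\ge t_k$, so $\alpha_{k+1}\ge t_{k+1}$ as well.
\end{proof}

\section{Error probability bounds}

We now bound the effect of two levels of fusion, first from above and then from
below.

\begin{Proposition}\label{prop:up}
For every state, $L_{k+2}\le 2L_k^2+4q_kL_k$.
\end{Proposition}

\begin{proof}
With $\alpha_k\le\beta_k$, the first fusion uses OR. The second does at least as
well as AND. By \eqref{eq:crude} and $q_{k+1}\le q_k$,
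\begin{align*}
L_{k+2}&\le g_{q_{k+1}}(\alpha_{k+1})+h_{q_{k+1}}(\beta_{k+1})
\le\alpha_{k+1}^2+2q_k\alpha_{k+1}+2\beta_{k+1}\\
&\le 4\alpha_k^2+4q_k\alpha_k+2\beta_k^2+4q_k\beta_k
\le 2L_k^2+4q_kL_k ,
\end{align*}
where the last step uses $\alpha_k^2\le\alpha_k\beta_k$.
\end{proof}

\begin{Proposition}\label{prop:low}
If $(\alpha_k,\beta_k,q_k)\in R$, then $L_{k+2}>L_k^2$.
\end{Proposition}

\begin{proof}
Omit the subscript $k$. Since $d\le pw\le w$, the triangle inequality in
\eqref{eq:diff} gives $d_{k+1}\le w-d+d^2/2$. Applying \eqref{eq:sum} twice, we
get
\begin{equation}\label{eq:chain}
\begin{split}
\frac{1-L_{k+2}}{1-L}\le(1+d)\Bigl(1+w-d+\frac{d^2}{2}\Bigr)
&=1+w+\frac{w^2-(w-d)^2+d^3}{2}\\
&\le 1+w+\frac{w^2(1+w)}{2}.
\end{split}
\end{equation}
Now $w^2(1+w)\le L^2(1-L/2)^2(1+L)<L^2$ by the AM--GM inequality. Thus the last
expression in \eqref{eq:chain} is less than $1+w+L^2/2=1+L$, and so
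$1-L_{k+2}<1-L^2$.
\end{proof}

Under the hypotheses of \cite[Prop.~4]{Crummy}, namely that the state is in $R$
and $q_k\le\min(\alpha_k,\beta_k)$, these propositions give
$1<L_{k+2}/L_k^2\le4$. The interval stated there is $[1/2,4]$. We can now prove
the main theorem.

\begin{Theorem}\label{thm:even}
If $(\alpha_0,\beta_0,q_0)\in R$ and $\log N$ is even, then
\[
\sqrt N\left(\log(L_0+q_0)^{-1}-1\right)\le\log P_N^{-1}\le\sqrt N\log L_0^{-1}.
\]
The lower bound also holds for initial states outside $R$.
\end{Theorem}

\begin{proof}
Let $T_k=2(L_k+q_k)$. By Proposition~\ref{prop:up},
\[
T_{k+2}\le4L_k^2+8q_kL_k+2q_k^4\le T_k^2 .
\]
Iterating $\log\sqrt N$ times gives $P_N\le T_{\log N}\le T_0^{\sqrt N}$. If the
initial state is in $R$, then $L_{k+2}>L_k^2$ for every $k$ by
Propositions~\ref{prop:inv} and~\ref{prop:low}, and so $P_N\ge L_0^{\sqrt N}$.
\end{proof}

The upper bound implies those in \eqref{eq:2011} and \eqref{eq:2012}. If
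$q_0\le CL_0$, then the lower bound is at least
$\sqrt N(\log L_0^{-1}-\log(2C+2))$, so it implies the one in \eqref{eq:2012}.
Trees of odd height need no further estimate.

\begin{Theorem}\label{thm:odd}
If $(\alpha_0,\beta_0,q_0)\in R$ and $\log N$ is odd, then
\[
\sqrt{N/2}\left(\log(L_0+q_0)^{-1}-1\right)\le\log P_N^{-1}\le\sqrt{2N}\log L_0^{-1}.
\]
\end{Theorem}

\begin{proof}
Since $L_k$ is non-increasing, $P_{2N}\le P_N\le P_{N/2}$. Apply
Theorem~\ref{thm:even} to $2N$ and $N/2$.
\end{proof}

The same proof covers the wider setting of \cite[Theorems~2 and~3]{Links}. There
\eqref{eq:rec} is driven by a non-increasing sequence $q_k$ with $q_k\le CL_k$
for $k<\log N$. Propositions~\ref{prop:inv}--\ref{prop:low} use only
$q_{k+1}\le q_k$, so we may take $T_k=(4C+2)L_k$ above. This gives both theorems
with $4C+2$ in place of $6C+2$, and without the term $+1$ in their upper bounds.

\section{Asymptotic Rates}

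The proof of the bounds is complete. In this section we draw two further
consequences for crummy sensors. We first determine $\log P_N^{-1}$ up to a
bounded term, and then return to the lower bound in \eqref{eq:2011}.

\subsection{Decay rate up to a bounded term}

The lower bound in Theorem~\ref{thm:even} is positive only when $L_0+q_0<1/2$.
The next proposition shows that every trajectory eventually meets this
condition. For $q_0=0$, its first assertion is the result of \cite{Gubner}.

\begin{Proposition}\label{prop:conv}
For every initial state, $L_k\to0$. If $\alpha_0\beta_0>0$, then the state
eventually enters $R$.
\end{Proposition}

\begin{proof}
The sequence $1-L_k$ has a positive limit and $p_k\to1$, so \eqref{eq:sum} gives
$d_k\to0$. Then \eqref{eq:diff} gives $w_k\to0$, and $L_k\le2w_k$.

Suppose that the state at level $k+1$ is outside $R$. By \eqref{eq:step},
$\alpha_k\le\alpha_{k+1}<t_{k+1}\le\beta_{k+1}$, so the smaller error
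probability has not decreased. If this happened for every $k$, we would have
$L_k\ge2\min(\alpha_0,\beta_0)$ for every $k$. This is impossible when
$\alpha_0\beta_0>0$.
\end{proof}

We extract the rate by normalizing logarithms, a standard device for recursions
that are close to squaring (see, e.g., \cite{AS}).

\begin{Theorem}\label{thm:rate}
If $(\alpha_0,\beta_0,q_0)\in R$, then there is a constant $E$, depending on
this state, such that $0<E<\log L_0^{-1}$ and, whenever $\log N$ is even,
\[
E\sqrt N\le\log P_N^{-1}\le E\sqrt N+1+\log\Bigl(1+q_0^NL_0^{-\sqrt N}\Bigr).
\]
The last term tends to $0$ as $N\to\infty$, and it is at most $1$ if
$q_0\le L_0$.
\end{Theorem}

\begin{proof}
Let $x_j=2^{-j}\log L_{2j}^{-1}$ and $y_j=2^{-j}\log T_{2j}^{-1}$, where
$T_k=2(L_k+q_k)$. By the proof of Theorem~\ref{thm:even}, $x_j$ is strictly
decreasing, $y_j$ is non-decreasing, and $y_j<x_j$. Hence $E=\lim x_j$ exists,
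and $y_j\le E<x_j$ for all $j$. In particular, $E<x_0=\log L_0^{-1}$.
Proposition~\ref{prop:conv} gives $T_k\to0$, so some $y_j$ is positive, and
$E>0$. For $N=4^j$ we have $q_{2j}=q_0^N$, and therefore
\[
0<\log P_N^{-1}-E\sqrt N\le2^j(x_j-y_j)=1+\log\bigl(1+q_0^N/P_N\bigr).
\]
It remains to use $P_N\ge L_0^{\sqrt N}$. The final assertion follows from
$q_0^NL_0^{-\sqrt N}=(q_0^{\sqrt N}/L_0)^{\sqrt N}$.
\end{proof}

\begin{Corollary}
Fix $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$, and fix $q_0<1$. There are
constants $E_0,E_1>0$ such that $\log P_N^{-1}=E_i\sqrt N+O(1)$ for
$\log N\equiv i\pmod 2$. In particular, $\log P_N^{-1}=\Theta(\sqrt N)$.
\end{Corollary}

\begin{proof}
By Propositions~\ref{prop:inv} and~\ref{prop:conv}, the states at some levels
$m$ and $m+1$ lie in $R$. Apply Theorem~\ref{thm:rate} with these as initial
states, and with $N/2^m$ and $N/2^{m+1}$ leaves, respectively.
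\end{proof}

\subsection{Why the lower bound must be corrected}\label{sec:false}

Since $E<\log L_0^{-1}$, the left inequality of \eqref{eq:2011} fails for every
initial state in $R$ once $N$ is large. The relation
$\log P_N^{-1}\sim\sqrt N\log L_0^{-1}$ of \cite[Prop.~6]{Crummy} fails for the
same reason.

For a numerical counterexample, take $\alpha_0=\beta_0=q_0=0.1$. This state lies
in $R$ and satisfies $q_0\le\min(\alpha_0,\beta_0)$. Here $d_0=0$, $w_0=0.18$,
and $p_0p_1=81/101$. By \eqref{eq:sum} and \eqref{eq:diff}, $L_1=0.2$ and
\[
L_2=0.2-0.8\cdot0.18\cdot\tfrac{81}{101}>0.084>2L_0^2 .
\]
Propositions~\ref{prop:inv} and~\ref{prop:low} now give
$P_{256}\ge L_2^8>256\,L_0^{16}$, whereas \eqref{eq:2011} asserts that
$P_{256}\le256\,L_0^{16}$.

The correction also affects \cite[Prop.~8]{Crummy}, which states that $P_N\to0$
when $1-L_0$ tends to $0$ more slowly than $N^{-1/2}$. Since $w\le1/2$, the last
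expression in \eqref{eq:chain} is at most $27/16<2^{0.76}$. Thus
$1-P_N\le N^{0.38}(1-L_0)$ for initial states in $R$ and even $\log N$. Taking
$\alpha_0=\beta_0$ and $1-L_0=N^{-0.4}$ gives $P_N\to1$ along even heights.

\section{Conclusion}

For balanced binary relay trees with crummy sensors, the error probability
bounds reduce to two facts. Over two levels, $2(L_k+q_k)$ becomes at most its
square, and, inside $R$, $L_k$ stays above its square. Each fact follows from
one chain of elementary inequalities, with no subdivision of $R$. Together they
strengthen the upper bound of \cite{Crummy} and the corrected bounds of
\cite{Links}. For initial states in $R$ and even heights, they also show that
$\log P_N^{-1}=E\sqrt N+O(1)$ with $0<E<\log L_0^{-1}$.

\end{document}
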